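# Detecting Critical Cliques from a Given List: An $O(\log^{5/2} n)$ Bicriteria Approximation and Nearly Matching Quasi-NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing, from a given list of cliques of an $n$-node graph, a collection of cost at most $b$ whose deletion minimizes the number of connected node pairs or the size of the largest component. For every fixed $\delta>0$, we give a randomized polynomial-time algorithm that spends $O(b\log^{5/2}n)$ and comes within $\delta n^2$ and $\delta n$ of the two optima. Our main result is that the exponent $5/2$ cannot be lowered for small $\delta$, unless NP has randomized quasi-polynomial-time algorithms. Under this assumption, one cannot efficiently distinguish instances in which $b$ cliques leave only components of at most $\delta n$ nodes from instances in which any $b(\log n)^{5/2-\delta}$ cliques leave a component of at least $(1-\delta)n$ nodes. Both results also hold when every clique may be deleted at unit cost, on graphs with at most $n^2$ maximal cliques. The lower bound rests on a new isoperimetric inequality for a family of Gaussian random sets.

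**Keywords** critical cliques; network interdiction; balanced separators; hardness of approximation; semidefinite programming.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a simple graph with $n$ nodes, and write $G[N]$ for the subgraph induced by $N\subseteq V$. A *clique* is a set of pairwise adjacent nodes. For a collection $\mathcal K$ of cliques, let $V(\mathcal K)$ be their union. Deleting $\mathcal K$ leaves the *residual graph* $G[V\setminus V(\mathcal K)]$, in which two nodes form a *connected pair* if they lie in the same component. A running time is *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

Critical node detection asks for a few nodes whose deletion fragments a graph [4]. Walteros, Veremyev, Pardalos, and Pasiliao [16] extended the model to whole node structures, with cliques as a principal example. They proved that the clique problem admits no approximation under a strict budget unless P = NP. They also observed that the performance of their exact method follows the difficulty of pricing a single structure, and they proposed approximate methods as future work.

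Their hardness proof uses graphs in which finding one good clique is already difficult. This leaves a basic question open. When the candidate cliques are listed, so that pricing is trivial, how much extra budget does an efficient algorithm need?

The relevant earlier results fall into three groups. (1) For single nodes, Dinh et al. [5] gave an $O(\log n\log\log n)$ pseudo-approximation for pairwise connectivity. Feige, Hajiaghayi, and Lee [8] obtained $O(\sqrt{\log n})$ for balanced node separators, building on Arora, Rao, and Vazirani [3]. (2) For listed cliques, Korchemna et al. [11] showed how to separate two prescribed node sets within a factor $O(\log^2 n)$. Their balanced separators lose a further logarithmic factor through region growing. (3) The best lower bound that we know in the literature for listed cliques is the $\Omega(\log n)$ inherited from set cover [6, 7, 14]. For ordinary uniform sparsest cut, recent preprints give NP-hardness of every constant factor [12] and an integrality gap close to $\sqrt{\log n}$ [13].

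These techniques incur three losses: $\sqrt{\log n}$ for choosing the two sides, $\log n$ for placing the separator, and $\log n$ for covering it with cliques. We show that their product is essentially unavoidable. Our contributions are the following.

1. For listed cliques and every small fixed additive tolerance $\delta$, a budget factor of $(\log n)^{5/2-\delta}$ is NP-hard to achieve under quasi-polynomial reductions (Theorem 1).
2. Under randomized quasi-polynomial reductions, the same holds when all cliques are available at unit cost and the graph has at most $n^2$ maximal cliques (Theorem 2).
3. The two-terminal ratio of [11] is optimal up to a factor $O(\log\log n)$, unless NP has subexponential-time algorithms (Theorem 3).
4. For fixed $\delta$, a randomized algorithm attains the factor $O(\log^{5/2}n)$ in the settings of items 1 and 2 (Theorem 4).

The algorithm is a direct combination of [3] and [11], and the substance of the paper is the lower bound. It borrows three ideas. The recursion in Proposition 1 follows the pattern introduced by Halperin and Krauthgamer [9] for group Steiner trees. Proposition 2 uses standard low-degree encodings. The principle that cuts made from nearly orthogonal hyperplanes in dimension $d$ lose a factor $\sqrt d$ in a generic direction appears in [13].

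## 2 Problem Definition

Let $\mathcal T$ be an explicit list of cliques of $G$ with nonnegative costs $c(T)$, and let $b$ be a budget. Chosen cliques may overlap, and nodes that belong to no listed clique cannot be deleted. For $\mathcal K\subseteq\mathcal T$ we use the two measures of [16].

**Connected node pairs (CNP).** $\mathrm{CNP}(\mathcal K)$ is the number of connected pairs in the residual graph.

**Largest component (LC).** $\mathrm{LC}(\mathcal K)$ is the number of nodes in its largest component.

We call $\mathcal K$ an *$(\alpha,\delta)$-solution* if it costs at most $\alpha b$ and, for every $\mathcal K^*\subseteq\mathcal T$ of cost at most $b$,

$$\mathrm{CNP}(\mathcal K)\le \mathrm{CNP}(\mathcal K^*)+\delta n^2,\qquad \mathrm{LC}(\mathcal K)\le \mathrm{LC}(\mathcal K^*)+\delta n. \tag{1}$$

Throughout, $\delta\in(0,1/10)$ is fixed.

## 3 Computational Complexity

The lower bounds concern the following promise problem.

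**Problem 1** ***Gap Critical Clique Detection (Gap-CCP)***

INSTANCE: A graph $G$, a list $\mathcal T$ of unit-cost cliques, and an integer $b$, such that one of the following holds: (yes) some collection of at most $b$ cliques has $\mathrm{LC}\le\delta n$; (no) every collection of at most $b(\log n)^{5/2-\delta}$ cliques has $\mathrm{LC}\ge(1-\delta)n$.

QUESTION: Which case holds?

**Theorem 1** *For every fixed $\delta\in(0,1/10)$, Gap-CCP is NP-hard under deterministic quasi-polynomial-time reductions.*

**Theorem 2** *Under randomized quasi-polynomial-time reductions, the same holds when every clique of $G$ may be deleted at unit cost and $G$ has at most $n^2$ maximal cliques.*

With $\alpha=(\log n)^{5/2-\delta}$, either guarantee in (1) suffices to decide Gap-CCP. Both theorems therefore apply to each objective separately.

**Theorem 3** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{N^a})$ for every $a>0$, no deterministic polynomial-time algorithm approximates the minimum number of listed cliques separating two given nodes within a factor $o(\log^2 n/\log\log n)$.*

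The proofs are in Part A of the Appendix. We now state their ingredients.

### 3.1 Link Systems

A *link system* consists of *anchors*, *links*, and *structures*. Each link has two anchors as its ends. Each structure is a set of links and has a designated *home* anchor.

The graph of the system has one node for each link and one or more *twin* nodes for each anchor. A link is adjacent to all twins of its ends and to every link with which it shares a structure. There are no other edges. The structures are thus cliques, and they form the list $\mathcal T$.

After some structures are deleted, two anchors are *joined* if a chain of surviving links connects them. A coloring of the anchors is *safe* if, for every surviving link, its ends and the homes of all structures containing it have the same color. Giving each surviving link that color shows that every residual component is monochromatic.

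### 3.2 Two Gadgets

We reduce from a 3CNF formula $\varphi$ with $\nu$ variables, in which every clause has three distinct variables and every variable occurs five times. For an absolute constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from *far* formulas, for which every assignment falsifies at least a $\gamma$ fraction of the clauses [7].

**Proposition 1 (edge gadget)** *Given $\varphi$ and integers $H\ge1$ and $D\ge\log_2|\varphi|$, one can construct in time $\nu^{O(H)}2^{O(D)}$ a link system with two terminal anchors, and an integer $W_1$, such that:*

*(a) If $\varphi$ is satisfiable, deleting at most $W_1$ suitable structures allows a safe two-coloring in which the terminals differ.*

*(b) If $\varphi$ is far, the terminals remain joined unless $\Omega(HDW_1)$ structures are deleted.*

For the remaining ingredients, fix $\varepsilon\in(0,1/20)$ and set

$$r=\lceil\log_2\nu\rceil,\qquad d=r^{C},\qquad I=\mathbb F_q^r\times\mathbb F_q,\qquad M=|I|.$$

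Here $q$ is a prime in $[d^{C_0},2d^{C_0}]$, $C_0$ is a large absolute constant, and $C$ is a large integer depending on $\varepsilon$. Asymptotic statements refer to $\nu\to\infty$.

**Proposition 2 (hub gadget)** *In time $M^{O(1)}$ one can construct an integer $W_2$ and a link system with a center anchor and one leaf anchor for each $i\in I$. Every link runs from the center to a leaf, and the center is the home of every structure. Call $i$ blocked if all links at its leaf are deleted. Then:*

*(a) If $\varphi$ is satisfiable, some $W_2$ structures block all members of a set $A\subseteq I$ of size $M/q$.*

*(b) If $\varphi$ is far, any collection of at most $d^4W_2$ structures blocks at most $M/(qd)$ members of $I$.*

### 3.3 An Isoperimetric Inequality

Given $g:2^I\to\{0,1\}$, call $S\subseteq I$ *unstable* if $g(S\cup\{i\})\ne g(S)$ for more than $M/(qd)$ elements $i$. Say that $g$ *cuts* a pair $(S,i)$ if $g(S\cup\{i\})\neq g(S)$.

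**Proposition 3** *In time $2^{O(d\log M)}$ one can construct a list $\mathcal S$ of subsets of $I$ and a list $\mathcal L$ of pairs $(S,i)$ with $i\notin S$, with repetitions allowed. Each $i$ occurs equally often as the second entry in $\mathcal L$, and the following hold uniformly.*

*(a) For every $A\subseteq I$ of size $M/q$, each value of $S\cap A$ is taken by an $o(1)$ fraction of $\mathcal S$.*

*(b) Suppose $g$ cuts at most a fraction $d^{1/2-3\varepsilon}/(2q)$ of $\mathcal L$, and at most a fraction $1/(2d)$ of $\mathcal S$ is unstable. Then $g$ is constant on all but an $o(1)$ fraction of $\mathcal S$.*

The proof occupies Part B of the Appendix. In the reduction, the sets become anchors, the pairs receive edge gadgets, and the members of $\mathcal S$ receive hub gadgets.

A satisfying assignment allows us to partition the sets by $S\cap A$, which cuts only a fraction $1/q$ of the pairs. For a far formula, the hub gadgets make unstable sets prohibitively expensive. Any balanced cut must then cross nearly $\sqrt d$ times as many edge gadgets, and each costs $\Omega(d^2)$ times as much. The whole instance has size $2^{d^{1+\varepsilon}}$ at most, which gives the exponent $5/2$.

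## 4 Solution Strategy

### 4.1 A Semidefinite Formulation

For a component $N$ of the current residual graph, consider the following system in variables $z_T\ge0$ and unit vectors $v_i$, $i\in N$. We abbreviate $x_i=\sum_{T\ni i}z_T$ and $y_{ij}=(1+\langle v_i,v_j\rangle)/2$.

$$\sum_{T\in\mathcal T}c(T)z_T\le b; \tag{2}$$

$$y_{ij}+x_i+x_j\ge1,\quad \{i,j\}\in E(G[N]); \tag{3}$$

$$y_{ij}+y_{jk}-y_{ik}\le1,\quad i,j,k\in N; \tag{4}$$

$$\sum_{\{i,j\}\subseteq N}(1-y_{ij})\ge\tfrac\delta2\left(1-\tfrac\delta2\right)|N|^2. \tag{5}$$

Constraints (3) and (4) are the transitive constraints of [4, 16]. The structure theorem of [3] applies to any unit vectors satisfying (4) and (5). It finds, in randomized polynomial time, sets $X,X'\subseteq N$ of size $\Omega_\delta(|N|)$ such that $1-y_{ij}=\Omega_\delta(1/\sqrt{\log n})$ for all $i\in X$ and $j\in X'$.

### 4.2 Rounding

The next result is due to Korchemna et al. [11] for unit costs. The Appendix gives their argument with costs included.

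**Proposition 4** *Suppose $z\ge0$ and every $X$–$X'$ path $P$ in a connected graph satisfies $\sum_{i\in P}\sum_{T\ni i}z_T\ge1$. Then one can find in polynomial time listed cliques of total cost $O(\log^2n)\sum_Tc(T)z_T$ whose union meets every such path.*

The algorithm repeats one step. It selects a residual component $N$ with $|N|\ge\delta n$ for which (2)–(5) is feasible, computes $X$ and $X'$, and separates them using Proposition 4. It stops when no such component remains.

**Theorem 4** *For listed cliques with nonnegative costs and fixed $\delta\in(0,1/10)$, an $(O(\log^{5/2}n),\delta)$-solution can be found in randomized polynomial time.*

When all cliques have unit cost, only maximal cliques are needed. These can be listed with polynomial delay [15], so Theorem 4 covers the instances of Theorem 2.

## 5 Concluding Remarks

For listed cliques and a small fixed additive tolerance, the optimal exponent of $\log n$ in the budget factor is $5/2$, provided NP has no randomized quasi-polynomial-time algorithms. Easy pricing therefore gives a polylogarithmic guarantee, but no stronger tractable formulation can lower its exponent.

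The bounds leave room for improvement by a factor $(\log n)^{o(1)}$. We have not determined the exponent when $\delta$ tends to zero with $n$, nor whether the assumption P $\neq$ NP suffices for the lower bound.

# Appendix

## A Mathematical Proofs

**Proof of Proposition 1.** We use the hardness of set cover in the following form [6, 14]. A polynomial-time reduction maps a formula of length $N$ to a set system and an integer $k$. If the formula is satisfiable, $k$ sets cover the universe. Otherwise every cover needs $\Omega(k\log N)$ sets. Apply this to $\varphi$ padded to length $2^D$, and let $U$ be the universe.

*Construction.* A *word* is a sequence of at most $H$ literals. Every word has two terminal anchors, and those of the empty word are the terminals of the gadget. Let $w$ have length $j<H$ and terminals $(a,a')$. For each variable $v$, create a new anchor $a''$. Give $wv$ the terminals $(a,a'')$ and $w\bar v$ the terminals $(a'',a')$.

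Between $a$ and $a'$, place a link $(w,Z,\mathbf u,e)$ for every clause $Z$, every sequence $\mathbf u$ of $H-j-1$ variables, and every $e\in U$.

There is a structure $(w^*,X)$ for every word $w^*$ of length $H$ and every set $X$ of the set system. Its home is the first terminal of $w^*$. It contains $(w,Z,\mathbf u,e)$ exactly when $e\in X$ and $w^*=w\,l\,w'$, where the literal $l$ lies in $Z$ and $w'$ has variable sequence $\mathbf u$. Put $W_1=k\nu^H$.

(a) Fix a satisfying assignment, and call a word *true* if all its literals are true. Delete the structures $(w^*,X)$ with $w^*$ true and $X$ in a fixed cover of size at most $k$. Every clause has a true literal, so this deletes all links of true words.

Color the two terminals of the gadget differently. Recursively, for a true word $w$ and a variable $v$, color the new anchor so that the true child has differently colored terminals. The other child then has equally colored terminals, and all anchors below it receive their color. Every surviving link, together with the homes of its structures, lies in such a monochromatic part. The coloring is safe.

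(b) Suppose the terminals are not joined. Call a word *broken* if its terminals are not joined. If $w$ is broken, then for every $v$ at least one of $wv$ and $w\bar v$ is broken. Choose one for each $v$, which defines a truth assignment $\sigma_w$. Call the words reached from the empty word by these choices *active*. There are $\nu^j$ active words of length $j$.

Each clause shares a variable with at most 12 others. Hence $\sigma_w$ falsifies at least $\gamma\nu/8$ variable-disjoint clauses; fix such a family for each active $w$ of length less than $H$. For each clause $Z$ in this family and each $\mathbf u$, all links $(w,Z,\mathbf u,e)$ with $e\in U$ are deleted. This requires $\Omega(kD)$ structures.

No structure serves two such triples $(w,Z,\mathbf u)$. Indeed, $w$ is the longest active prefix of $w^*$, the next literal determines $Z$, and the remainder determines $\mathbf u$. There are at least $\gamma H\nu^H/8$ triples, which proves (b). $\square$

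**Proof of Theorem 3.** Use Proposition 1 with $D=\lceil\nu^a\rceil$, $H=\lceil D/\log\nu\rceil$, and one twin per anchor. The graph has $n=2^{O(\nu^a)}$ nodes, and the gap is $\Omega(\nu^{2a}/\log\nu)$. An algorithm with ratio $o(\log^2n/\log\log n)$ would distinguish satisfiable from far formulas in time $2^{O(\nu^a)}$, for every $a>0$. $\square$

**Proof of Proposition 2.** Identify the variables with distinct points of $\{0,1\}^r\subseteq\mathbb F_q^r$. For every clause $Z$ and all $x,x'\in\mathbb F_q^r$, define two *tests*, each with a curve $\pi$, a parameter set, and a set of labels.

- The *line test* has $\pi(t)=x+tx'$ and parameter set $\mathbb F_q$. Its labels are the univariate polynomials of degree at most $r$.
- The *clause test* has the curve of degree at most four that visits the variables of $Z$ at $t=1,2,3$ and the points $x,x'$ at $t=4,5$. Its parameter set is $\mathbb F_q\setminus\{1,2,3\}$. Its labels are the polynomials of degree at most $4r$ whose values at $1,2,3$ are Boolean and satisfy $Z$.

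For fixed $Z$ and random $x,x'$, the points of either test at distinct parameters are uniform and pairwise independent. Let $W_2$ be the number of tests.

A structure is a test together with a label $P$. For every test, parameter $t$, and $a\in\mathbb F_q$, create a link to the leaf $(\pi(t),a)$. It belongs to those structures of this test that have $P(t)=a$.

(a) Let $Q$ be the multilinear extension of a satisfying assignment, taken to be zero at unused points of the cube. Choose the label $Q\circ\pi$ in every test. This blocks $A=\{(x,Q(x)):x\in\mathbb F_q^r\}$.

(b) The deleted structures give each test a list of labels. The average list size is at most $2d^4$ for each kind of test. Let $\beta_j$ be the fraction of points $x$ having at least $j$ blocked pairs $(x,a)$. We must show that $\sum_j\beta_j\le1/d$.

A line through such a point has at least $j$ labels. By the second moment method, a random line meets such a point with probability at least $q\beta_j/(1+q\beta_j)$. For $j\ge4d^4$ this gives $\beta_j\le4d^4/(jq)$, and these terms sum to at most $1/(2d)$. It therefore suffices to prove $\beta_1\le1/(8d^5)$.

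Suppose otherwise. Let $B$ be the set of points having a blocked pair. Choose $f:\mathbb F_q^r\to\mathbb F_q$ with $(x,f(x))$ blocked for $x\in B$, and with independent random values elsewhere. There are at most $q^{4^r}$ polynomials of total degree at most $r$. By Chernoff's bound, we can fix $f$ so that none agrees with it at more than $2q^{r-1}$ points outside $B$.

By the inequalities of Markov and Chebyshev, at least half of the lines have at most $8d^4$ labels and at least $\beta_1q/2$ parameters in $B$. Thus the average agreement of $f$ with its best polynomial of degree at most $r$ on a line is $\Omega(d^{-9})$.

We apply the line-point test [10, Theorem 1.5]. For an absolute constant $c>0$ and any $\epsilon_0>(r/q)^c$, average line agreement $\epsilon_1>\epsilon_0$ implies agreement at least $\epsilon_1-\epsilon_0$ with one polynomial of total degree at most $r$. Taking $\epsilon_0=d^{-10}$ and $C_0$ large, we obtain such a polynomial $Q$ for which $B'=\{x:(x,Q(x))\text{ is blocked}\}$ has density $\Omega(d^{-9})$.

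For all but a $\gamma/2$ fraction of the clauses, the clause tests have average list size at most $4d^4/\gamma$. Each of these clauses has a test with $O(d^4)$ labels and $\Omega(d^{-9}q)$ parameters in $B'$. One label then agrees with $Q\circ\pi$ at $\Omega(d^{-13}q)>4r$ points, so it equals $Q\circ\pi$. Setting a variable to true exactly when $Q$ equals one there satisfies all these clauses. This contradicts the assumption that $\varphi$ is far. $\square$

**Proof of Theorem 1.** Take $\varepsilon=\delta/7$ and $H=D=d$. Using the lists of Proposition 3, we build a link system with one anchor for each subset of $I$ mentioned below.

- For every $(S,i)\in\mathcal L$, place $|\mathcal S|W_2$ copies of the edge gadget between $S$ and $S\cup\{i\}$.
- For every $S\in\mathcal S$, place $|\mathcal L|W_1/q$ copies of the hub gadget with center $S$ and leaves $S\cup\{i\}$. Discard the links with $i\in S$.

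Put

$$b=2|\mathcal S||\mathcal L|W_1W_2/q,\qquad \alpha=d^{5/2-4\varepsilon}.$$

Let $n_0=2^{O(d\log M)}$ exceed $\alpha b$ and the numbers of anchors, links, and structures. Give every anchor $n_0^{22}$ twins, and $n_0^{30}$ more for each of its occurrences in $\mathcal S$. The latter twins make up all but an $o(1)$ fraction of the graph. For large $C$ we have $\log n\le d^{1+\varepsilon}$, and hence $\alpha\ge(\log n)^{5/2-\delta}$. The construction takes quasi-polynomial time.

*Satisfiable formulas.* Let $A$ be given by Proposition 2(a), and color the anchor $S$ with $S\cap A$. Block $A$ in every hub gadget, at total cost $b/2$. Apply Proposition 1(a) to the edge gadgets with $i\in A$, at total cost at most $b/2$. All other edge gadgets can be colored uniformly. The coloring is safe, so Proposition 3(a) gives $\mathrm{LC}=o(n)$.

*Far formulas.* We prove slightly more than is needed here.

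**Claim 1** *After at most $2\alpha b$ structures are deleted, one class of joined anchors contains all but an $o(1)$ fraction of $\mathcal S$.*

*Proof.* Let $g$ be any Boolean function that is constant on the classes, extended by zero to sets that are not anchors. By Proposition 1(b), it cuts a fraction $O(\alpha/(qd^2))=O(d^{1/2-4\varepsilon}/q)$ of $\mathcal L$. By Proposition 2(b), an unstable member of $\mathcal S$ requires more than $d^4W_2$ deletions in each of its hub gadgets. The unstable fraction is therefore at most $4\alpha/d^4\le1/(2d)$.

By Proposition 3(b), $g$ is nearly constant on $\mathcal S$. If no class held nearly all of $\mathcal S$, grouping the classes into two sides would give a function $g$ contradicting this. $\square$

By Proposition 3(a), the large class has at least two anchors. All its twins consequently lie in one component, and $\mathrm{LC}=(1-o(1))n$. $\square$

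**Proof of Theorem 2.** Start with the system above, and let $n_1=n_0^{20}$. Make $n_1$ copies of each structure and $n_0^3n_1$ copies of each link. For every structure containing a link, each copy of the link independently joins one uniformly chosen copy of that structure. Keep the anchors and their twins, and use the budget $bn_1$.

For a family of structure copies, let $z_T$ be the fraction of copies of $T$ that it contains. With high probability, the following holds for every family and every link $e$:

$$\prod_{T\ni e}(1-z_T)\ge\frac1{4n_0}\quad\Longrightarrow\quad\text{the family misses at least }n_0^2n_1/8\text{ copies of }e. \tag{6}$$

Indeed, each case fails with probability at most $\exp(-n_0^2n_1/32)$, and there are at most $n_02^{n_0n_1}$ cases.

In the incidence graph of link copies and structure copies, the expected number of cycles of length four or six is at most $2n_0^{15}$. With high probability, discarding at most $n_1$ link copies destroys them all. Afterwards, every clique consists of at most one twin together with either a single link copy or a subset of one structure copy. There are therefore at most $n^2$ maximal cliques.

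If $\varphi$ is satisfiable, delete all copies of the structures chosen before. The same coloring is safe.

If $\varphi$ is far, consider at most $\alpha bn_1$ arbitrary cliques. They are covered by at most that many structure copies, that many single link copies, and that many twins. The structure copies define $z$ with $\sum_Tz_T\le\alpha b$. Call a link *dead* if none of its copies survives. By (6), every dead link $e$ has $\prod_{T\ni e}(1-z_T)<1/(4n_0)$.

Select each original structure $T$ independently with probability $z_T$. With positive probability, at most $2\alpha b$ structures are selected and they contain all dead links. By Claim 1, links that are not dead join nearly all of $\mathcal S$. Each such link has a surviving copy, each anchor has a surviving twin, and only $o(n)$ twins are deleted. Thus $\mathrm{LC}=(1-o(1))n$. $\square$

**Proof of Proposition 4.** Put $x_i=\sum_{T\ni i}z_T$. Let $\hat x_i=2x_i$ if $x_i\ge1/(2n)$, and $\hat x_i=0$ otherwise. Every $X$–$X'$ path has $\hat x$-weight at least one. Let $\rho_i$ be the least weight of a path from $X$ to $i$, counting both ends, and associate the interval $[\rho_i-\hat x_i,\rho_i]$ with $i$.

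For $t\in(0,1)$, let $N_t$ consist of the nodes with $\hat x_i>0$ whose intervals contain $t$. On any $X$–$X'$ path, the first node with $\rho_i\ge t$ lies in $N_t$.

Adjacent nodes have intersecting intervals, so the intervals of a clique $T$ share a point $t_T$. If $i\in T\cap N_t$, then $2x_i\ge\max\{|t-t_T|,1/n\}$. Hence the weights

$$\frac{2z_T}{\max\{|t-t_T|,1/n\}}$$

fractionally cover $N_t$. Their average cost over $t$ is $O(\log n)\sum_Tc(T)z_T$. Apply greedy set cover to each of the $O(n)$ distinct sets $N_t$, and keep the cheapest answer. $\square$

**Proof of Theorem 4.** We may assume $n>2/\delta$, and as usual we suppress the numerical error in solving (2)–(5). By (3) and (4), every $X$–$X'$ path in $G[N]$ has $x$-weight $\Omega_\delta(1/\sqrt{\log n})$. After scaling $z$, Proposition 4 separates $X$ from $X'$ at cost $O_\delta(b\log^{5/2}n)$. Each step destroys $\Omega_\delta(n^2)$ connected pairs, so there are $O_\delta(1)$ steps.

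Let $\mathcal K^*$ cost at most $b$, and let $N$ be a final component with $|N|\ge\delta n$. Partition $N$ into the components of $G[N\setminus V(\mathcal K^*)]$ and the deleted singletons. If every part had at most $(1-\delta)|N|$ nodes, the parts could be grouped into two sides of at least $\delta|N|/2$ nodes each. Opposite unit vectors on the two sides, with $z$ the indicator of $\mathcal K^*$, would satisfy (2)–(5).

Thus all but at most $\delta|N|$ nodes of $N$ lie in one component left by $\mathcal K^*$. This gives the LC bound in (1). Every final component $N$, large or small, contains at most $\delta n|N|$ pairs that $\mathcal K^*$ disconnects. Summing over $N$ gives the CNP bound. $\square$

## B Proof of Proposition 3

### B.1 Construction

Set

$$m=d^{\varepsilon},\qquad \mu=d^{-1/2},\qquad K=d^{1/2-2\varepsilon},\qquad L=\lceil(2C_0+3)/\varepsilon\rceil+1.$$

Then $\mu K=m^{-2}$ and $m^{L-1}\ge d(qm)^2$. We write $X\lesssim X'$ if $X\le(\log M)^cX'$ for large $\nu$, where $c$ depends only on $\varepsilon$. Eventually $\log M\le r^2$, so a large choice of $C$ makes all hidden factors smaller than $d^{\varepsilon/4}$.

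**Directions.** We use unit vectors $\theta_i\in\mathbb R^d$, $i\in I$, such that

$$|\langle\theta_i,\theta_{i'}\rangle|\lesssim\mu\quad(i\ne i'),\qquad \Big\|\sum_ia_i\theta_i\Big\|_2\lesssim\|a\|_2+\mu\|a\|_1\quad(a\in\mathbb R^I). \tag{7}$$

These are standard properties of random vectors with entries $\pm d^{-1/2}$, and they can be ensured deterministically. For a unit vector $v$, we have $\mathbb E\exp(d\langle v,\theta_i\rangle^2/4)\le\sqrt2$. Take a $1/2$-net $\mathcal N$ of the sphere of size $2^{O(d)}$, and put $k_0=\lfloor d/\ln M\rfloor$. For a suitable absolute constant $c$, the quantity

$$M^{-2}\sum_{i\ne i'}e^{d\langle\theta_i,\theta_{i'}\rangle^2/4}+e^{-cd}\sum_{v\in\mathcal N}\sum_{|J|=k_0}\prod_{i\in J}e^{d\langle v,\theta_i\rangle^2/4}$$

has expectation less than two. The method of conditional expectations, applied one vector at a time, keeps it bounded in time $2^{O(d)}M^{O(1)}$. This gives the first part of (7), and shows that any $k_0$ of the vectors form a matrix of norm $O(1)$. Sorting the coefficients by magnitude into blocks of size $k_0$ gives the second part.

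**Random sets.** Let $x=(x^1,\dots,x^L)$ consist of independent standard Gaussian vectors in $\mathbb R^d$, called *levels*. For a standard normal variable $Z$, put $\eta(z)=-\ln\Pr(|Z|>|z|)$. This function is even and satisfies $\eta(z)\ge z^2/2$ and $1/2\le|\eta'(z)|\le1+|z|$ for $z\neq0$. Define

$$z_{ij}=\langle\theta_i,x^j\rangle,\qquad z_i=(z_{i1},\dots,z_{iL}),\qquad \xi_i=(\eta(z_{i1}),\dots,\eta(z_{iL})).$$

For each $i$, the coordinates of $\xi_i$ are independent exponential variables of mean one. Define thresholds $\tau_\ell$ by

$$e^{-\tau_\ell}=p_\ell=qm^{2-\ell}/M.$$

Thus $\tau_{\ell+1}=\tau_\ell+\ln m$ and $L<\tau_\ell\lesssim1$. Let $Y\subseteq\mathbb R_+^L$ consist of the vectors for which, for some $\ell$, the first $\ell$ coordinates sum to at least $\tau_\ell$. Our random set is

$$S(x)=\{i\in I:\xi_i\in Y\}.$$

**Facets.** For a given $\ell$, split $\xi_i=(s_i,t_i)$ after its first $\ell$ coordinates. For nonnegative vectors, $|\cdot|$ denotes the coordinate sum. Put

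$$F_\ell=\{s\ge0: s_1+\dots+s_j<\tau_j\ (j<\ell),\ |s|=\tau_\ell\},$$

$$O_\ell=\{t\ge0: t_{\ell+1}+\dots+t_j<(j-\ell)\ln m\ (\ell<j\le L)\}.$$

Up to lower-dimensional sets, the boundary $\partial Y$ in the orthant is the union of the facets $F_\ell\times O_\ell$. Moreover, $\Pr(t_i\in O_\ell)\ge1-L/m\ge1/2$.

Give $F_\ell$ Lebesgue measure $ds$ in its first $\ell-1$ coordinates, or unit mass if $\ell=1$. Let $\beta_{i\ell}$ be the measure obtained by drawing $s$ from $p_\ell\,ds$ and then drawing $x$ conditioned on $s_i=s$. Its mass is $\lesssim p_\ell$. Our random pair is $(S(x)\setminus\{i\},i)$, where $i$ and $\ell$ are uniform and $x$ follows the normalization of $\beta_{i\ell}$.

**Finite lists.** Both distributions are generated by $O(d)$ real parameters. Truncate the Gaussian parameters at magnitude $M$, and discretize all parameters with mesh $M^{-4}$. For pairs, do this separately for each $i$ and $\ell$.

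Conditioned on $z_i$, every other $z_{i'}$ has bounded density, and the boundary that determines its membership has area $\lesssim1$. Discretization therefore changes the output with probability $o(1/M)$. Repeat grid points in proportion to their approximate probabilities, using equally many entries for each $i$. This produces lists $\mathcal S$ and $\mathcal L$ in time $2^{O(d\log M)}$, within total variation distance $1/M$ of the two distributions. It remains to analyze the continuous model.

### B.2 A Moment Inequality

The vectors $z_i$ are dependent, but sums over them behave almost like independent sums.

**Claim 2** *Let $\zeta_i$ consist of the coordinates of $z_i$ in a fixed set of levels. Let $f_i(\zeta_i)$ be bounded measurable functions that vanish for $\|\zeta_i\|_2>R$, where $1\le R\lesssim1$. Put*

$$\|f\|_*=\max_i\sup|f_i|+\Big(\sum_i\mathbb Ef_i^2\Big)^{1/2}+\mu\sum_i\mathbb E|f_i|.$$

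*For even $k\lesssim1$, the $L^k$ norm of $\sum_i(f_i-\mathbb Ef_i)$ is $\lesssim\|f\|_*$. The same bound holds for the sum over $i\ne i_0$, conditioned on any value of $\zeta_{i_0}$ of norm at most $R$.*

*Proof.* Write $f_i-\mathbb Ef_i=\langle b_i,\zeta_i\rangle+f_i^\circ$, with $b_i=\mathbb E[f_i\zeta_i]$. Then $f_i^\circ$ is orthogonal to all affine functions, $\|b_i\|_2\le R\,\mathbb E|f_i|$, and $\|b_i\|_2^2\le\mathbb Ef_i^2$. The sum of the linear terms is Gaussian, also after conditioning. By (7), its mean and standard deviation are $\lesssim\|f\|_*$.

Expand the $k$th moment of $\sum_if_i^\circ$. Each term has the form $\mathbb E\prod_a(f_{i_a}^\circ)^{n_a}$, with distinct indices $i_a$ and $\sum_an_a=k$. For $a\ne a'$, multiply the covariances between $\zeta_{i_a}$ and $\zeta_{i_{a'}}$ by $y_ay_{a'}$. Here $y_a$ is a complex variable if $n_a=1$, and $y_a=1$ otherwise. In the conditional case, include $i_0$ with $y_0=1$.

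By (7), there is $\rho\ge1$ with $\rho^{-2}\lesssim\mu$ such that, whenever all $|y_a|\le\rho$, the covariance matrix is within $1/(10kLR^2)$ of the identity in operator norm. On this polydisc the Gaussian density formula is holomorphic. Its ratio to the standard density has modulus at most $O(1)\exp(\sum_a\|\zeta_{i_a}\|_2^2/(4kR^2))$. The term is therefore bounded there by $O(1)\prod_aB_a$, where, for some $\Lambda\lesssim1$,

$$B_a=\Lambda\,\mathbb E|f_{i_a}|\quad(n_a=1),\qquad B_a=\Lambda^{n_a}\|f\|_*^{n_a-2}\,\mathbb Ef_{i_a}^2\quad(n_a\ge2).$$

Suppose $n_a=1$. At $y_a=0$, the density ratio does not depend on $\zeta_{i_a}$, and its derivative in $y_a$ is linear in $\zeta_{i_a}$. By orthogonality, the term vanishes to second order at $y_a=0$. The Schwarz lemma, applied one variable at a time, gains a factor $\rho^{-2}\lesssim\mu$ for each such $a$ at $y=(1,\dots,1)$.

After summation over $i_a$, each factor now contributes at most $(\Lambda'\|f\|_*)^{n_a}$, with $\Lambda'\lesssim1$. There are at most $k^k$ patterns of repeated indices, and the claim follows. $\square$

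**Proof of part (a).** A nonempty value of $S(x)\cap A$ has probability at most $\Pr(\xi_i\in Y)\lesssim p_1$, which is $o(1)$. The number of $i\in A$ with $\tau_1\le\eta(z_{i1})\le\tau_1+1$ has mean $(1-1/e)m$. By Claim 2, its variance is $\lesssim m$. Hence $\Pr(S(x)\cap A=\emptyset)\lesssim1/m$. $\square$

### B.3 Cancellation Between Different Elements

Fix $g$ as in part (b), and write $g(x)$ for $g(S(x))$. Define

$$\Delta_{i\ell}(x)=\big[g(S(x)\cup\{i\})-g(S(x)\setminus\{i\})\big]\mathbf 1[t_i\in O_\ell].$$

Since $Mp_\ell=qm^{2-\ell}$, the hypotheses give

$$\sum_i\int|\Delta_{i\ell}|\,d\beta_{i\ell}\lesssim Km^{1-\ell},\qquad \Pr(S(x)\text{ is unstable})\le1/d. \tag{8}$$

We will deduce that $\operatorname{Var}g=o(1)$.

The function $g(x)$ is piecewise constant, and the boundaries belonging to different elements meet in sets of surface measure zero. Derivatives below are distributional, and their expectations mean integrals against the Gaussian density. Let $\partial_{v,j}$ denote differentiation of level $j$ in the direction $v$. Summing the jumps over the facets gives

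$$\mathbb E[U\,\partial_{v,j}g]=\sum_i\sum_{\ell\ge j}\langle v,\theta_i\rangle\int U\,\eta'(z_{ij})\,\Delta_{i\ell}\,d\beta_{i\ell}. \tag{9}$$

Fix $\ell<L$ until the end of Section B.4. Let $u=(x^1,\dots,x^\ell)$ and $\zeta_i=(z_{ij})_{j>\ell}$.

**Claim 3** *Let the functions $U_i(u,\zeta_i)$ vanish whenever $\xi_i\in\partial Y$. Suppose that, for every $u$, they have mean zero in $\zeta_i$, satisfy the support condition of Claim 2, and have $\|U(u,\cdot)\|_*\le B$. Then, for every level $j$,*

$$\Big|\sum_i\mathbb E[U_i\,\partial_{\theta_i,j}g]\Big|\lesssim B\mu Km^{1-j}.$$

*Proof.* Apply (9). The contribution of $U_i$ on the boundary of its own element vanishes. What remains is

$$\sum_{i'}\sum_{\ell'\ge j}\int X_{i'}\,\eta'(z_{i'j})\,\Delta_{i'\ell'}\,d\beta_{i'\ell'},\qquad X_{i'}=\sum_{i\ne i'}\langle\theta_i,\theta_{i'}\rangle U_i.$$

Where the integrand is nonzero, $\|z_{i'}\|_2\lesssim1$. Given $u$ and $z_{i'}$, the remaining levels are Gaussian conditioned on $\zeta_{i'}$. By Claim 2 and (7), the conditional $L^k$ norm of $X_{i'}$ is $\lesssim\mu B$, where we take $k=2\lceil\ln M\rceil$.

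The measures have total mass $\lesssim M$. Hölder's inequality and (8) bound the sum by $\lesssim\mu B(Km^{1-j})^{1-1/k}M^{1/k}$. Since $Km^{1-j}\ge1/M$, this proves the claim. $\square$

### B.4 Bounding the Jumps on a Facet

The plan is to compare the effect of an element $i$ near a facet with its effect far from the facet, where stability controls it. Write $O=O_\ell$. For $h\in\mathbb R_+^{L-\ell}$, let

$$\Gamma_i(u,h)=\mathbb E[g\mid u,\ t_i\in O+h].$$

The exponential law conditioned on $O+h$ is a translate of the law conditioned on $O$, and $\Pr(O+h)=e^{-|h|}\Pr(O)$.

For $j>\ell$, let $\partial_j\Gamma_i$ be the derivative in $h_j$. For $j\le\ell$, let it be the derivative in the $j$th coordinate of $s_i$, obtained by moving $x^j$ along $\theta_i$ with $h$ fixed. In both cases,

$$\partial_j\Gamma_i(u,h)=\mathbb E\big[\partial_{\theta_i,j}g/\eta'(z_{ij})\ \big|\ u,\ t_i\in O+h\big]. \tag{10}$$

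In the sums below, keep only the indices with $|s_i|\le\tau_\ell+1$. With $\mathbf e_j$ denoting a coordinate vector, put

$$\omega_i=p_{\ell+1}e^{|s_i|},\qquad h_i^j=(\tau_j+1-|s_i|)\mathbf e_j\quad(j>\ell),\qquad J_i(u)=\Gamma_i(u,h_i^{\ell+1})-\Gamma_i(u,0).$$

Then $\omega_i\le1$ and $\Pr(O+h_i^{\ell+1})=\Theta(\omega_i)$. Call coefficients $\chi_i(u)$ *admissible* if, for every $u$,

$$\max_i|\chi_i|\lesssim1,\qquad\sum_i\omega_i\chi_i^2\lesssim1,\qquad\sum_i\omega_i|\chi_i|\lesssim1/\mu.$$

**Claim 4** *There is $0<\lambda\lesssim\mu$ such that, with $\psi(a)=\max\{|a|-\lambda,0\}^2$, the coefficients $\chi_i=\psi'(J_i)$ are admissible.*

*Proof.* Fix $u$, and let $\Sigma_1=\sum_i\omega_i|\chi_i|$ and $\Sigma_2=\sum_i\omega_i\chi_i^2$. Note that $|\chi_i|\le2$. The functions

$$f_i=\omega_i\chi_i\left(\frac{\mathbf 1[t_i\in O+h_i^{\ell+1}]}{\Pr(O+h_i^{\ell+1})}-\frac{\mathbf 1[t_i\in O]}{\Pr(O)}\right) \tag{11}$$

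have mean zero, and $\|f\|_*=O(1+\sqrt{\Sigma_2}+\mu\Sigma_1)$. Since $a\psi'(a)=\psi'(a)^2/2+\lambda|\psi'(a)|$, Claim 2 gives

$$\Sigma_2/2+\lambda\Sigma_1=\mathbb E\Big[g\sum_if_i\ \Big|\ u\Big]\le\Lambda\big(1+\sqrt{\Sigma_2}+\mu\Sigma_1\big)$$

for some $\Lambda\lesssim1$ independent of $\lambda$. Take $\lambda=2\Lambda\mu$. $\square$

This proof uses only $0\le g\le1$. It therefore also applies to the one-sided limits of the $J_i$ on their jump surfaces.

**Claim 5** *Let $\chi$ be admissible. Let $h_i=h_i(u)$ be such that $\{s_i\}\times(O+h_i)$ avoids $\partial Y$ whenever $\chi_i\ne0$.*

*(a) If $j>\ell$ and $|s_i|+|h_i|\le\tau_j+\ln m+1$, then*

$$\Big|\mathbb E\sum_i\omega_i\chi_i\,\partial_j\Gamma_i(u,h_i)\Big|\lesssim\mu K.$$

*(b) If $j\le\ell$, $h_i=h_i^{\ell+1}$, and $\{s_i\}\times O$ also avoids $\partial Y$ whenever $\chi_i\neq0$, then*

$$\Big|\mathbb E\sum_i\omega_i\chi_i\big(\partial_j\Gamma_i(u,h_i)-\partial_j\Gamma_i(u,0)\big)\Big|\lesssim\mu K.$$

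*Proof.* Use (10) and Claim 3. In (a), take

$$U_i=\frac{\omega_i\chi_i\,\mathbf 1[t_i\in O+h_i]}{\Pr(O+h_i)\,\eta'(z_{ij})}.$$

This function is odd in $z_{ij}$, so it has mean zero. It satisfies $|U_i|=O(m^{j-\ell}|\chi_i|)$ and $\mathbb E[|U_i|\mid u]=O(\omega_i|\chi_i|)$. Hence $B\lesssim m^{j-\ell}$, and Claim 3 gives the bound $\mu Km^{1-\ell}\le\mu K$.

In (b), take $U_i=f_i/\eta'(z_{ij})$, with $f_i$ as in (11). The denominator depends only on $u$, so $U_i$ has mean zero and $B\lesssim1$. $\square$

Among the vectors $s\ge0$ with $s_1+\dots+s_j<\tau_j$ for all $j<\ell$, let $P^-$ contain those with $|s|<\tau_\ell$, and $P^+$ those with $\tau_\ell<|s|<\tau_\ell+1$. These convex sets lie on opposite sides of $F_\ell$. On them define

$$\Psi(s)=p_{\ell+1}\sum_i\mathbb E[\psi(J_i)\mid s_i=s].$$

Since $s_i$ has density $e^{-|s|}$, we have $\int v(s)\Psi(s)\,ds=\mathbb E\sum_i\omega_iv(s_i)\psi(J_i)$ for bounded $v$ supported on these sets.

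**Claim 6** *Each of the following is $\lesssim\mu K$: (i) the total variation of $\Psi$ in the interior of $P^-$, and in the interior of $P^+$; (ii) $\int_{P^+}\Psi$; (iii) $\int_{[0,1]^\ell}\Psi$.*

*Proof.* (i) Let $v$ be smooth and compactly supported in one of the two interiors, with $|v|\le1$. For $j\le\ell$, the chain rule gives

$$\int v\,\partial_j\Psi=\mathbb E\sum_i\omega_iv(s_i)\psi'(J_i)\Big[\partial_j\Gamma_i(u,h_i^{\ell+1})-\partial_j\Gamma_i(u,0)-\partial_{\ell+1}\Gamma_i(u,h_i^{\ell+1})\Big].$$

On a jump surface of $J_i$, the factor $\psi'(J_i)$ means the average of $\psi'$ between the two one-sided limits [2, Theorem 3.96]. Its magnitude is at most the sum of the magnitudes at those limits. Thus the coefficients remain admissible by Claim 4 and the remark after it.

The set $\{s_i\}\times(O+h_i^{\ell+1})$ lies in the interior of $Y$. The set $\{s_i\}\times O$ lies outside $Y$ for $s_i\in P^-$, and in its interior for $s_i\in P^+$. Both parts of Claim 5 apply and prove (i).

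For (ii) and (iii), let $\chi_i=\psi(J_i)/J_i$ when $s_i$ lies in the domain of integration and $J_i\neq0$, and let $\chi_i=0$ otherwise. These coefficients are admissible because $|\psi(a)/a|\le|\psi'(a)|$. The integral equals $\mathbb E\sum_i\omega_i\chi_iJ_i$.

(ii) Integrate Claim 5(a) along the segment from $0$ to $h_i^{\ell+1}$. Its length is $\lesssim1$, and all points above $P^+$ lie in the interior of $Y$.

(iii) For $j=\ell+1,\dots,L-1$, move $h$ from $h_i^j$ to $h_i^{j+1}$ in two stages. First raise its $j$th coordinate by $\ln m$. Then transfer that coordinate linearly to coordinate $j+1$, keeping their sum fixed.

During the first stage, the first $j$ coordinates of every point of $\{s_i\}\times(O+h)$ sum to more than $\tau_j$. During the second, the first $j+1$ coordinates sum to more than $\tau_{j+1}$. So Claim 5(a) applies throughout. Up to an error $\lesssim\mu K$, the integral equals

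$$\mathbb E\sum_i\omega_i\chi_i\big(\Gamma_i(u,h_i^L)-\Gamma_i(u,0)\big). \tag{12}$$

Couple the two conditional laws by moving only $x^L$ along $\theta_i$, from a point $x$ to a point $x'$. Then $i\notin S(x)$ and $i\in S(x')$. Another element $i'$ can change membership only if $|\xi_{i'}|\ge\tau_L$ at $x$ or at $x'$.

Given $z_i$ of norm $\lesssim1$, (7) shows that $|z_{i'j}|\le|Z_j|+\mu'$, with independent standard normal variables $Z_j$ and $\mu'\lesssim\mu$. The event $|\xi_{i'}|\ge\tau_L$ thus requires $\sum_j\eta(Z_j)\ge\tau_L-1$, which has probability $\lesssim p_L$. Hence $S(x')=S(x)\cup\{i\}$ except with probability $\lesssim Mp_L$.

On the unit cube, $\omega_i|\chi_i|\lesssim p_1$. The exceptions therefore contribute $\lesssim M^2p_1p_L=(qm)^2m^{1-L}\le1/d$ to (12). As $\Pr(O)\ge1/2$, the rest is at most

$$2\,\mathbb E\sum_i\omega_i|\chi_i|\,\mathbf 1\big[g(S(x)\cup\{i\})\ne g(S(x))\big].$$

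By (8) and admissibility, unstable sets contribute $\lesssim1/(d\mu)=\mu$. The other sets contribute $\lesssim p_1M/(qd)=m/d$. All these terms are $\lesssim\mu K$. $\square$

We can now bound the jumps. The $L^1$ Poincaré inequality on a convex domain bounds the integral of the absolute deviation from the mean by the diameter times the total variation [1]. The set $P^-$ contains the unit cube and has diameter and volume $\lesssim1$. Claim 6 therefore gives $\int_{P^-}\Psi\lesssim\mu K$.

From each point of $F_\ell$, the open unit segments in the directions $\pm\mathbf e_\ell$ lie in $P^\pm$. Integrating along them shows that the one-sided limits $\Psi^\pm$ satisfy

$$\int_{F_\ell}(\Psi^-+\Psi^+)\,ds\lesssim\mu K.$$

For $s_i\in F_\ell$, let $a_{i\ell}=\mathbb E[\Delta_{i\ell}\mid u]$. Across this facet, $\Gamma_i(u,h_i^{\ell+1})$ is continuous almost everywhere, whereas $\Gamma_i(u,0)$ jumps by $a_{i\ell}/\Pr(O)$. Hence $|a_{i\ell}|\le|J_i^-|+|J_i^+|$. Distinguishing whether $|a_{i\ell}|\le4\lambda$, we get

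$$a_{i\ell}^2\le4\lambda|a_{i\ell}|+16\big(\psi(J_i^-)+\psi(J_i^+)\big).$$

Integrating, and using (8) and $p_\ell=mp_{\ell+1}$, yields

$$\sum_i\int a_{i\ell}^2\,d\beta_{i\ell}\lesssim m\mu K=1/m. \tag{13}$$

For $\ell=L$, put $a_{iL}=\Delta_{iL}$. Then (13) follows directly from (8).

### B.5 Bounding the Variance

Let $g_j=\mathbb E[g\mid x^1,\dots,x^j]$. For $0<\rho<1$, let $Q_\rho$ average over the replacement of $x^j$ by $\rho x^j+\sqrt{1-\rho^2}\,Z$, where $Z$ is a standard Gaussian vector. Since $0\le g_j\le1$, the gradient in $x^j$ satisfies $\|\nabla Q_\rho g_j\|_2\le\rho/\sqrt{1-\rho^2}$. The martingale decomposition and the Gaussian variance identity give

$$\operatorname{Var}g=\sum_j\int_0^1\frac2\rho\,\mathbb E\|\nabla Q_\rho g_j\|_2^2\,d\rho\le2\sum_j\int_0^1\frac{\mathbb E\|\nabla Q_\rho g_j\|_2}{\sqrt{1-\rho^2}}\,d\rho. \tag{14}$$

Apply (9) under the averaging, and on the $\ell$th facet integrate out the levels above $\ell$. This gives

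$$\nabla Q_\rho g_j=\rho\sum_iA_i\theta_i,\qquad A_i(x)=\sum_{\ell\ge j}\int\operatorname{sign}(z_{ij})\,a_{i\ell}\,d\sigma^x_{i\ell}.$$

Here $\sigma^x_{i\ell}$ is the positive measure that the averaging induces on $\{s_i\in F_\ell\}$. Its mean over $x$ is $|\eta'(z_{ij})|\beta_{i\ell}$.

With the other coordinates of $z_i$ fixed, this facet contains at most two values of $z_{ij}$. Under the averaging, $z_{ij}$ is Gaussian with variance $1-\rho^2$. The mass of $\sigma^x_{i\ell}$ is consequently at most $(1-\rho^2)^{-1/2}$. By the Cauchy–Schwarz inequality, (13), and (8),

$$\mathbb E\sum_iA_i^2\lesssim\frac{1}{m\sqrt{1-\rho^2}},\qquad\mathbb E\sum_i|A_i|\lesssim K.$$

The second part of (7) now gives

$$\mathbb E\|\nabla Q_\rho g_j\|_2\lesssim m^{-1/2}(1-\rho^2)^{-1/4}+\mu K.$$

The resulting integrals in (14) converge, so $\operatorname{Var}g\lesssim m^{-1/2}=d^{-\varepsilon/2}$. Thus $\operatorname{Var}g=o(1)$ uniformly in $g$. Since $g$ is Boolean, it is constant on all but an $o(1)$ fraction of $\mathcal S$. This proves part (b) and completes the proof of Proposition 3. $\square$
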